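# The sharp recovery threshold for sparse two-class block models visited by random walks and referral trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain-referral survey records who recruited whom, together with the other ties among the participants. We determine when these data reveal the communities of a sparse stochastic block model with two symmetric classes and second eigenvalue $\lambda$.

We first consider the graphon sampling model of Tran and Vo, with $D$ ties per participant and any referral forest of bounded degree fixed in advance. The types can be recovered better than chance if and only if $D\lambda^2\chi>1$, where $\chi$ is computed from the limiting distance counts of the forest. For a single walk, $\chi=(1+\lambda^2)/(1-\lambda^2)$. Above the threshold, a polynomial-time method recovers the types and estimates the parameters at rate $n^{-1/2}$. For a walk strictly below it, $\lambda$ cannot be estimated consistently.

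We then consider a finite network of constant mean degree, explored without replacement, with reported degrees and known parameters. We give a spectral criterion for recovery. For the self-avoiding walk with restarts, we compute the critical sampling fraction.

## 1. Introduction

Hidden populations are often surveyed by letting each participant recruit some of their contacts, as in respondent-driven sampling [9]. Much of the theory concerns population means and the variance caused by referrals [18, 19]. Some surveys also record which participants know each other. Tran and Vo [21] asked how much the resulting graph says about the network. Building on Athreya and Röllin [1], they wrote its likelihood for a stochastic block model (SBM) visited by a random walk, and proposed estimators for the dense case.

In a dense sample every participant has of order $n$ ties. In a survey this number is usually small, and it is then unclear whether the communities can be seen at all. For a fully observed SBM with two symmetric classes and mean degree $d$, they can be seen exactly when $d\lambda^2>1$. This was conjectured by Decelle et al. [7] and proved by Mossel, Neeman and Sly [15, 16] and Massoulié [12]. That theorem does not apply to a chain-referral sample, whose types are dependent and whose edges were used to select it.

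Related work treats other questions. Vo [23] obtains fluid limits for chain referral on a sparse SBM, and Athreya and Röllin [2] study sparse graph limits after grouping the participants. Sanders, Proutière and Yun [20] cluster the states of a Markov chain from repeated visits. Chiplunkar et al. [5] bound the number of queries needed to test clusterability, and Basu et al. [4] study exact recovery from noisy queries. Here we find the exact threshold for chain-referral samples.

We begin with the model of [21] in the sparse scaling, with the path of the walk replaced by a forest.

**Definition 1.1.** Let $D>0$ and $|\lambda|<1$, and let $T=T_n$ be a deterministic rooted forest on $\{1,\dots,n\}$. Its edges are the *referrals*.

- The roots have independent uniform types $\sigma_i\in\{\pm1\}$. Each other participant independently has the type of its recruiter with probability $(1+\lambda)/2$.
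- Given $\sigma$, each pair $\{i,j\}$ that is not a referral is independently a *tie* with probability $\frac Dn(1+\lambda\sigma_i\sigma_j)$.

We observe $T$ and the indicators $Y_{ij}$ of the ties.

When $T$ is a path, this is the model of [21] with equal class proportions and connection probabilities $D(1\pm\lambda)/n$. Let $\operatorname{dist}$ be the distance in $T$, infinite between components.

**Assumption 1.** The degrees of $T_n$ are at most a constant $\Delta\ge2$. For every $r\ge0$, the ratio $n^{-1}\#\{(i,j):\operatorname{dist}(i,j)=r\}$ has a limit $\nu_r$.

Under the degree bound, these limits always exist along a subsequence. Put
$$\theta=\lambda^2,\qquad \chi=\sum_{r\ge0}\nu_r\theta^r\in[1,\infty],\qquad \chi_n=\frac1n\sum_{i,j}\theta^{\operatorname{dist}(i,j)}.$$
The number $\chi_n$ is the design effect, in the sense of [19], of a trait with autocorrelation $\theta$.

The overlap of an estimator $\hat\sigma\in\{\pm1\}^n$, which may be randomized, is $\operatorname{ov}(\hat\sigma)=|\langle\hat\sigma,\sigma\rangle|/n$. The types are *recoverable* if $\liminf\mathbb E\operatorname{ov}(\hat\sigma)>0$ for some estimator. We write w.h.p. for "with probability tending to one".

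**Theorem 1.2.** *Under Assumption 1, the types are recoverable if and only if $D\lambda^2\chi>1$. More precisely:*

1. *Let $\Theta$ be a compact set of parameters $(D,\lambda)$ on which $D\lambda^2\chi>1$. There are $\delta>0$ and polynomial-time estimators, which use $\Theta$ but not the true parameter, such that at every point of $\Theta$,*
$$\operatorname{ov}(\hat\sigma)\ge\delta\ \text{ w.h.p.},\qquad |\hat D-D|+|\hat\lambda-\lambda|=O_{\mathbb P}(n^{-1/2}).$$
2. *If $D\lambda^2\chi\le1$, the overlap of every estimator tends to $0$ in probability.*
3. *If $\limsup D\lambda^2\chi_n<1$, the law of the data is contiguous to its law for $\lambda=0$. Moreover, no estimator of $\lambda$ is consistent throughout a nonempty open subinterval of $[-|\lambda|,|\lambda|]$.*

Without referrals, $\chi=1$ and we obtain the threshold of [12, 15, 16]. The theorem also identifies the best forest for a given number of coupons.

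**Corollary 1.3.** *Consider forests that satisfy Assumption 1 and in which everyone recruits at most $m$ people. Some such sequence of forests makes the types recoverable if and only if*
$$D\lambda^2(1+\lambda^2)^2+m\lambda^4>1.$$
*In that case the $m$-ary tree filled wave by wave does so. If $m\lambda^4<1$, then $\chi_n\to\chi$ for all these forests, so that part 3 applies whenever $D\lambda^2\chi<1$. In particular, for a single walk, recovery and estimation have the same threshold*
$$D\lambda^2\,\frac{1+\lambda^2}{1-\lambda^2}=1.$$

As noted in [21], a walk on a graphon never gets stuck, unlike a self-avoiding walk on a finite graph. Our second model removes this simplification.

**Definition 1.4.** Fix $d>0$, $|\lambda|<1$, $m\ge1$ and $s\in(0,1)$. A population has $N$ members with independent uniform types. Given the types, members $x,y$ are independently *contacts* with probability $\frac dN(1+\lambda\sigma_x\sigma_y)$.

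Participants are numbered as they join. At turn $t$, if there is no participant $t$ yet, one is drawn uniformly among the non-participants. Participant $t$ then has some number $K_t$ of contacts among the non-participants, and recruits $\min(m,K_t)$ of them, chosen and ordered uniformly. The survey ends after the first turn at which the number $n$ of participants is at least $sN$.

We observe the referral forest, the other ties among participants, and each participant's total number of contacts.

The overlap still refers to the $n$ participants. Theorem 5.1 gives a recovery criterion for every $m$. For $m=1$, which is the self-avoiding walk with restarts, it becomes explicit.

**Theorem 1.5.** *In Definition 1.4, let $m=1$ and $d\theta>1$. For $x\in[0,1)$, put $a=d(1-x)$, $b_1=1-e^{-a}$ and $b_2=1-(1+a)e^{-a}$. The solution of*
$$(1-x)\,z'=-(\theta-z)\,\frac{1+\theta b_1-2\theta b_2z}{1-\theta b_1},\qquad z(0)=\frac1d,\tag{1.1}$$
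*has a first zero $s^*<1/(d\theta)$. With $d,\lambda,N$ known, the types are recoverable if and only if $s>s^*$, and then in polynomial time. For fixed $\lambda$ and $d\to\infty$, we have $d\theta s^*\to(1-\theta)/(1+\theta)$.*

The graph induced by a uniform sample has critical fraction $1/(d\theta)$. The walk therefore always needs a strictly smaller sample.

Section 2 introduces a model that serves for both settings. Section 3 bounds its likelihood by the second moment method, as in [3, 15], using Newman's Gaussian inequality [17]. Section 4 constructs the estimators. It combines the second moment calculation of Kesten and Stigum [11], path matrices as in [12], held-out edges as in [10], and a reduction to a small subspace, an idea also used in [14]. We need only the Frobenius norm of the path matrix, which is why arbitrary forests can be handled. Section 5 treats the finite network.

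## 2. Probabilistic setting

### 2.1. A model with inhomogeneous ties

Let $T$ be a forest on $\{1,\dots,n\}$ with degrees at most $\Delta$. Let $W$ be a known symmetric matrix with $0\le W_{ij}\le D/n$, vanishing on the diagonal and on the edges of $T$. Under $\mathbb P_{T,W,\lambda}$, the types have law
$$\mu_{T,\lambda}(\sigma)=2^{-n}\prod_{\{i,j\}\in T}(1+\lambda\sigma_i\sigma_j).$$
Given $\sigma$, the $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $W_{ij}(1+\lambda\sigma_i\sigma_j)$. Define
$$Z_\ell(i,j)=\theta^{\operatorname{dist}(i,j)}\mathbf 1_{\operatorname{dist}(i,j)\le\ell},\qquad Z=Z_\infty,\qquad \rho_\ell=\text{spectral radius of }\theta WZ_\ell .$$

We use the Collatz–Wielandt bounds for a nonnegative matrix $H$. If $Hg\ge rg$ for some nonzero $g\ge0$, its spectral radius is at least $r$. If $Hg\le rg$ for some $g>0$, it is at most $r$. In the model of Definition 1.1, the constant vector gives
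$$\rho_\infty\le D\theta\chi_n,\qquad \rho_\ell\to D\theta\sum_{r\le\ell}\nu_r\theta^r\quad(\ell<\infty).\tag{2.1}$$

### 2.2. Types along the forest

**Lemma 2.1.** *Let $\sigma\sim\mu_{T,\lambda}$.*

1. *If $q$ connected subsets of $T$ have mutual distances at least $h$, the joint law of their types is within $q^2|\lambda|^h$ of the product law in total variation.*
2. *Suppose that $f$ changes by at most $1$ when one type is changed. For $0<\delta<1$,*
$$\mathbb P\big(|f(\sigma)-\mathbb Ef(\sigma)|\ge\delta n\big)\le3\exp(-c\,\delta^Cn),$$
*where $c,C>0$ depend only on $\Delta$ and on an upper bound, less than $1$, for $|\lambda|$.*

*Proof.* We use the percolation representation (see [8]). Give each vertex an independent fair sign, and open the edge to its parent with probability $|\lambda|$. A vertex takes $\operatorname{sgn}(\lambda)$ times the type of its parent if this edge is open, and its own sign otherwise.

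The open clusters have independent fair signs. We can therefore couple the joint law with the product law unless two of the subsets meet the same cluster. This proves part 1.

For part 2, let $b\ge1$ be minimal with $|\lambda|^b\le\delta/4$. Call a vertex *long* if the $b$ edges above it exist and are open, and let $\mathcal N$ be the number of long vertices. Set $\sigma_i^*=1$ at long vertices and $\sigma^*_i=\sigma_i$ elsewhere. Since $\mathbb E\mathcal N\le\delta n/4$,
$$|f(\sigma)-\mathbb Ef(\sigma)|\le|f(\sigma^*)-\mathbb Ef(\sigma^*)|+(\mathcal N-\mathbb E\mathcal N)+\delta n/2 .$$
The variables at one vertex change $f(\sigma^*)$ and $\mathcal N$ by at most $\Delta^b$. McDiarmid's inequality [13] gives the bound $3\exp(-\delta^2n/(8\Delta^{2b}))$. ∎

### 2.3. The constant $\chi$

*Proof of Corollary 1.3, given Theorem 1.2.* A path in $T$ climbs $p$ steps and then descends $q$ steps. Choosing the deeper endpoint first shows that there are at most $nm^{\min(p,q)}$ such paths. Dominated convergence gives $\chi_n\to\chi$ when $m\theta^2<1$.

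In the filled $m$-ary tree, the number of these paths divided by $n$ tends to $1$ if $\min(p,q)=0$, and to $(1-1/m)m^{\min(p,q)}$ otherwise. Summing gives
$$\chi=\frac{(1+\theta)^2}{1-m\theta^2}\quad\text{if }m\theta^2<1,\qquad \chi=\infty\quad\text{otherwise}.\tag{2.2}$$

It remains to show that no forest does better when $m\theta^2<1$. Define $h_v=1+\theta\sum_{w\text{ child of }v}h_w$, so that $\sum_v h_v\le n/(1-\theta)$. Let $H=\sum_vh_v^2$, and let $H_0$ be the same sum over the roots. Cauchy–Schwarz gives $\sum_v(h_v-1)^2\le m\theta^2(H-H_0)$. Hence
$$(1-m\theta^2)H+m\theta^2H_0\le n\,\frac{1+\theta}{1-\theta}.$$
Grouping pairs by their last common ancestor gives $n\chi_n=(1-\theta^2)H+\theta^2H_0$. This is at most $(1-\theta^2)/(1-m\theta^2)$ times the left side above, so $\chi_n$ is at most the value in (2.2). ∎

## 3. The likelihood below the threshold

### 3.1. The second moment

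Let $\mathbb P_0$ be the law of $Y$ for $\lambda=0$. With respect to it, the likelihoods given the types and without the types are
$$\Lambda_\sigma=\prod_{i<j}\Big(1+\lambda\sigma_i\sigma_j\frac{Y_{ij}-W_{ij}}{1-W_{ij}}\Big),\qquad \mathcal L=\sum_\sigma\mu_{T,\lambda}(\sigma)\Lambda_\sigma .$$
For two type vectors put $\tau_i=\sigma_i\sigma_i'$. For large $n$,
$$\mathbb E_0[\Lambda_\sigma\Lambda_{\sigma'}]=\prod_{i<j}\Big(1+\frac{\theta W_{ij}\tau_i\tau_j}{1-W_{ij}}\Big)\le e^{D^2}\exp\Big(\frac\theta2\tau^{\top}W\tau\Big).\tag{3.1}$$
If $\sigma$ and $\sigma'$ are independent with law $\mu_{T,\lambda}$, then $\tau\sim\mu_{T,\theta}$, and its covariance matrix is $Z$.

**Lemma 3.1.** *Let $V=D\theta\chi_n$. If $t\ge0$ and $t\rho_\infty\le1-\varepsilon$ with $\varepsilon>0$, then*
$$\mathbb E\exp\Big(\frac{t\theta}2\tau^\top W\tau\Big)\le\exp\big(tV+t^2V^2/\varepsilon\big).$$

*Proof.* A moment $\mathbb E[\tau_{i_1}\cdots\tau_{i_{2r}}]$ vanishes unless each component of $T$ contains an even number of the indices. In that case the indices can be paired by edge-disjoint paths, and the moment is the product of the corresponding entries of $Z$. This is one of the nonnegative terms in Wick's formula for $g\sim N(0,Z)$. So the moments of $\tau$ are at most those of $g$, which is Newman's inequality [17] on a forest.

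The entries of $W$ are nonnegative. Expanding the exponential therefore bounds the expectation by
$$\det(I-t\theta WZ)^{-1/2}=\exp\Big(\sum_{r\ge1}\frac{t^r}{2r}\operatorname{tr}\big[(\theta WZ)^r\big]\Big).$$
Since $W_{ij}\le D/n$, the first two traces are at most $V$ and $V^2$. The eigenvalues of $WZ$ are those of $Z^{1/2}WZ^{1/2}$, so they are real. Hence the $r$th trace is at most $V^2\rho_\infty^{r-2}$ for $r\ge2$. ∎

*Proof of Theorem 1.2, part 3.* By (2.1), (3.1) and Lemma 3.1, we have $\mathbb E_0\mathcal L^2\le C$, uniformly over parameters $\lambda'$ with $|\lambda'|\le|\lambda|$. Thus $\mathbb P_{\lambda'}(E)^2\le C\,\mathbb P_0(E)$ for every event $E$ determined by the data. This gives contiguity.

An estimator consistent at $q$ of these values would give $q$ disjoint events, each of $\mathbb P_0$-probability at least $1/C-o(1)$. Hence $q\le C$. ∎

### 3.2. Impossibility of recovery

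The next bound is exponential and covers the critical case. Both features are used in Section 5.

**Proposition 3.2.** *For every $\delta\in(0,1)$ there are $\varepsilon,c>0$ and integers $\ell,n_0$, depending only on $\delta,\lambda,D,\Delta$, with the following property. If $n\ge n_0$ and $\rho_\ell\le1+\varepsilon$, every estimator satisfies*
$$\mathbb P_{T,W,\lambda}(\operatorname{ov}(\hat\sigma)\ge\delta)\le e^{-cn}.$$

*Proof.* We condition on the randomization of the estimator and write $E=\{\operatorname{ov}(\hat\sigma)\ge\delta\}$. Take $\varepsilon<1/6$.

**Step 1: a nearby subcritical model.** A tree with more than $\ell$ vertices has an edge that cuts off between $\ell/\Delta$ and $\ell$ vertices. So we can delete at most $\Delta n/\ell$ edges and obtain a forest $T'$ whose components have at most $\ell$ vertices.

Put $W'=(1-3\varepsilon)W$ and $\mathbb P'=\mathbb P_{T',W',\lambda}$. The covariance matrix for $T'$ is entrywise at most $Z_\ell$. The new model therefore has $\rho_\infty\le1-2\varepsilon$ and $\chi_n\le\ell$.

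**Step 2: the bound in that model.** In this step $\mu$, $\Lambda$ and $\mathbb E_0$ refer to $(T',W')$. We have $\mathbb P'(E)=\mathbb E_0U$, where $U=\sum_\sigma\mu(\sigma)\Lambda_\sigma\mathbf 1_E$.

Fix $Y$ with $U>0$, and draw $\sigma,\sigma'$ independently from the law $\mu\Lambda\mathbf 1_E/U$. Then
$$\mathbb E\langle\sigma,\sigma'\rangle^2=\|\mathbb E\sigma\sigma^\top\|_F^2\ge\big(n^{-1}\mathbb E\langle\hat\sigma,\sigma\rangle^2\big)^2\ge\delta^4n^2 .$$
So $|\langle\sigma,\sigma'\rangle|\ge\delta^2n/2$ with probability at least $\delta^4/2$. Multiplying by $U^2$, averaging over $Y$ and using (3.1), we get
$$\frac{\delta^4}2\,\mathbb P'(E)^2\le e^{D^2}\,\mathbb E\Big[e^{\theta\tau^\top W'\tau/2}\,\mathbf 1_{|\sum_i\tau_i|\ge\delta^2n/2}\Big],\qquad \tau\sim\mu_{T',\theta}.$$
Apply Hölder's inequality with exponent $1+\varepsilon$, and then Lemmas 3.1 and 2.1. This yields $\mathbb P'(E)\le C'e^{-c_0\varepsilon n}$, where $c_0>0$ does not depend on $\varepsilon$ or $\ell$, and $C'$ does not depend on $n$.

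**Step 3: return to the original model.** The density of $\mu_{T,\lambda}$ with respect to $\mu_{T',\lambda}$ is at most $2^{\Delta n/\ell}$. Given $\sigma$, the $\chi^2$-divergence between the two laws of a single $Y_{ij}$ is $O(\varepsilon^2/n)$. Cauchy–Schwarz gives
$$\mathbb P_{T,W,\lambda}(E)^2\le2^{\Delta n/\ell}\,e^{C\varepsilon^2n}\,\mathbb P'(E),$$
with $C$ depending only on $D$. Choose $\varepsilon$ small and then $\ell$ large. ∎

Together with (2.1), this proves part 2 of Theorem 1.2.

## 4. Estimation above the threshold

### 4.1. Known parameters

Fix $\varepsilon\in(0,1)$ and $\ell<\infty$, and assume that
$$|\lambda|\le1-\varepsilon,\qquad\rho_\ell\ge1+\varepsilon.\tag{4.1}$$
Constants and error terms in this subsection depend only on $\varepsilon,\ell,D,\Delta$. Since $\rho_\ell\le\theta D\Delta^{\ell+1}$, we have $|\lambda|\ge c$ and $\rho_\ell\le C$. Write $S=\operatorname{diag}(\sigma)$.

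Let $\phi\ge0$ satisfy $\theta WZ_\ell\phi=\rho_\ell\phi$ and $\|\phi\|_\infty=1$. This equation implies $\|\phi\|_1\ge cn$. It also gives $\rho_\ell\|\phi\|^2=\theta\langle W\phi,Z_\ell\phi\rangle$, so $\|W\phi\|\ge c\|\phi\|$. Finally, $Z_\ell\phi\ge\phi$ gives $\rho_\ell\phi\ge\theta W\phi$. Therefore
$$\phi^\top W\phi\ge\frac{\theta}{\rho_\ell}\|W\phi\|^2\ge cn.\tag{4.2}$$

Put $\eta=\varepsilon/16$. Give each tie independently the colour $0$ with probability $1-4\eta$, and each of the colours $1,\dots,4$ with probability $\eta$. Let $A_0,\dots,A_4$ be the adjacency matrices of the colours. For $q\ge1$, given $\sigma,A_0,\dots,A_{q-1}$, the entries of $A_q$ above the diagonal are independent, and
$$\mathbb E[A_q\mid\sigma,A_0,\dots,A_{q-1}]=\eta(W+\lambda SWS)+\mathcal E_q,\qquad\|\mathcal E_q\|_F=O_{\mathbb P}(n^{-1/2}).\tag{4.3}$$
Indeed, the error is $O(1/n)$ on the $O_{\mathbb P}(n)$ pairs that have an earlier colour, and $O(n^{-2})$ elsewhere.

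Set $W_0=(1-4\eta)W$ and $\rho=(1-4\eta)\rho_\ell\ge1+\varepsilon/2$, and let
$$k=\Big\lceil\frac{4\log\log n}{\log(1+\varepsilon/2)}\Big\rceil,\qquad L=\Big\lfloor\frac{\log n}{2\log\Delta}\Big\rfloor .$$
A *route* from $i$ is a sequence $i=j_0=i_0,\ j_1,i_1,\dots,j_k,i_k$ in which $\operatorname{dist}(j_r,i_r)\le\ell$ and the points $j_0,\dots,j_k$ have mutual distances greater than $L$. Its *steps* are the pairs $(i_{r-1},j_r)$, and its weight is
$$\rho^{-k}\phi_{i_k}\prod_{r=1}^k\lambda^{1+\operatorname{dist}(j_r,i_r)}A_0(i_{r-1},j_r).$$
Let $M_{ij}$ be the total weight of the routes from $i$ that end at $i_k=j$.

**Definition 4.1.** The estimator is computed in three steps.

1. Set to zero the rows of $M$ whose squared norm exceeds $(\log n)^{-3}$, and call the result $M'$. Let $\Pi$ be the projection onto the eigenspaces of $M'M'^\top$ with eigenvalue at least $1/\log n$.
2. Let $v$ be a unit eigenvector of $\Pi(A_1-\eta W)\Pi$ for an eigenvalue of largest modulus.
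3. Let $t_j$ be $\sqrt n\,v_j/C_1$ truncated to $[-1,1]$, for a large constant $C_1$. Draw an index $J$ uniformly. Then draw independent signs $\hat\sigma_j$ with means $nW_{Jj}t_j/D$.

We give an arbitrary answer if some degree exceeds $\log n$, which has probability $o(1)$. Otherwise only $n^{1+o(1)}$ routes have nonzero weight, so the running time is polynomial.

**Proposition 4.2.** *Under (4.1), there are $\delta>0$ and a set $\mathcal G$ of type vectors with $\mu_{T,\lambda}(\mathcal G^c)\le\exp(-n^{1-o(1)})$ such that, for large $n$ and every $\sigma\in\mathcal G$,*
$$\mathbb P(\operatorname{ov}(\hat\sigma)\ge\delta\mid\sigma)\ge\delta .$$
*In the model of Definition 1.1, this conditional probability is $1-o(1)$.*

The proof shows that $M\sigma$ is correlated with $\sigma$ although $M$ has a small Frobenius norm. The range of $\Pi$ is then a small subspace that retains the signal, and on this subspace the noise in $A_1$ vanishes.

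#### 4.1.1. Moments of the route matrix

**Lemma 4.3.** *Let $x=M\sigma$. Uniformly in $i$, for large $n$,*
$$\mathbb E[\sigma_ix_i]=\phi_i+o(1),\qquad\mathbb E[x_i^2]\le C,\qquad\mathbb E\sum_jM_{ij}^2\le2(\log n)^{-4}.$$

*Proof.* For all $\sigma$ simultaneously, realize $A_0$ inside one Erdős–Rényi graph with edge probability $2D/n$. Let $\Gamma$ be $2$ plus the maximum degree of the union of that graph and $T$. Binomial tail bounds give $\mathbb E\,\Gamma^{O(k)}=n^{o(1)}$. At most $\Gamma^{O(k)}$ routes from $i$ have nonzero weight, and all weights have modulus at most $1$.

Two routes from $i$ *split at $r$* if they share their first $r$ steps and $r$ is maximal. We use primes for the second route. The pair is *regular* if every $j_q'$ with $q>r$ is at distance greater than $L$ from all of $j_0,\dots,j_k$.

**Irregular pairs.** Stop the second route at the first index $q>r$ that violates regularity. Its steps $r+1,\dots,q$ are then distinct, as unordered pairs, from the steps of the first route. If $q>r+1$, this is because each has an endpoint far from the first route. If $q=r+1$, the step could only coincide with step $r$ or step $r+1$ of the first route. The former is excluded because the steps of one route are distinct, and the latter by the maximality of $r$.

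Each step is present with probability at most $2D/n$. The last point $j_q'$ has at most $(k+1)\Delta^{L+1}$ possible positions. So an irregular pair is present with probability at most $C^k\Delta^L/n\le n^{-1/2+o(1)}$. By Cauchy–Schwarz, irregular pairs contribute at most $n^{-1/4+o(1)}$ to the two second moments.

**Regular pairs.** The balls of radius $\ell$ in $T$ around $j_0,\dots,j_k,j'_{r+1},\dots,j'_k$ are disjoint, and the steps join them into a tree $\mathcal T$. By Lemma 2.1, their types are independent up to an error $n^{-c}$. Multiplying the product law by $1+\lambda\sigma_u\sigma_w$ for each step $(u,w)$ gives exactly $\mu_{\mathcal T,\lambda}$. Hence, for vertices $u,w$ of $\mathcal T$,
$$\mathbb E\Big[\sigma_u\sigma_w\prod A_0\Big]=\big(\lambda^{\operatorname{dist}_{\mathcal T}(u,w)}+O(n^{-c})\big)\prod W_0,\tag{4.4}$$
where the products run over the distinct steps. The sum of $\prod W_0$ over all regular pairs is at most $C^k=n^{o(1)}$, so the errors remain polynomially small.

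Apply (4.4) to one route and its two ends. Dropping the separation condition changes the sum by at most $n^{-1/2+o(1)}$. Thus
$$\mathbb E[\sigma_ix_i]=\rho^{-k}\big((\theta W_0Z_\ell)^k\phi\big)_i+o(1)=\phi_i+o(1).$$

For $\mathbb Ex_i^2$, consider the regular pairs that split at $r$. By (4.4) and the eigenvector equation, their continuations from $i_r$ and $i_r'$ contribute at most $\phi_{i_r}\phi_{i_r'}$. For $r=0$ this is at most $1$. For $r\ge1$, its sum over $i_r,i_r'$ is at most $C(Z_\ell\phi)_{j_r}$. Summing over the common part gives at most
$$C\rho^{-2r}\big((\theta W_0Z_\ell)^r\phi\big)_i\le C\rho^{-r},$$
which is summable in $r$.

Finally, two routes in a regular pair have the same endpoint only if they are equal. Their contribution to $\mathbb E\sum_jM_{ij}^2$ is at most $\rho^{-2k}((\theta W_0Z_\ell)^k\phi)_i+n^{-c}\le(\log n)^{-4}+n^{-c}$. ∎

#### 4.1.2. Proof of Proposition 4.2

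**Concentration.** Consider the $n+2$ statistics $\|x\|^2$, $\|M\|_F^2$ and $n(WSx)_j$, $1\le j\le n$. Each is a sum over $i$ of terms bounded by $\Gamma^{O(k)}$, and term $i$ depends only on the types and ties within graph distance $k(\ell+1)$ of $i$.

Changing one tie, or one type together with its ties, therefore changes each statistic by at most $\Gamma^{O(k)}$. Resampling a pair changes it with probability $O(1/n)$, so the Efron–Stein inequality bounds each conditional variance given $\sigma$ by $n^{1+o(1)}$. Also, each conditional mean changes by at most $n^{o(1)}$ when one type is changed.

Let $\mathcal G$ be the set of $\sigma$ for which all these conditional means are within $n(\log n)^{-4}$ of the unconditional means. Lemma 2.1 gives the required bound on $\mathcal G^c$. For $\sigma\in\mathcal G$, Lemma 4.3 shows that, with conditional probability $1-o(1)$,
$$\|x\|^2\le Cn,\qquad\|M\|_F^2\le4n(\log n)^{-4},\qquad\|W(Sx-\phi)\|^2=o(n).$$

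**The signal.** At most $4n/\log n$ rows are deleted. So $x'=M'\sigma$ satisfies $\|x'-x\|_1=o(n)$, and $\|WS(x'-x)\|_\infty=o(1)$. The definition of $\Pi$ gives $\|x'-\Pi x'\|^2\le n/\log n$.

Thus $y=\Pi x'$ satisfies $\|y\|^2\le Cn$ and $\|W(Sy-\phi)\|=o(\sqrt n)$. It follows that $y^\top SWSy=\phi^\top W\phi+o(n)$. By (4.2),
$$\|\Pi SWS\Pi\|\ge c.\tag{4.5}$$

**The noise.** Since $\Pi\preceq(\log n)M'M'^\top$, the columns $\pi_i$ of $\Pi$ satisfy $\|\pi_i\|^2=\Pi_{ii}\le(\log n)^{-2}$.

We use the matrix Bernstein inequality [22]. For independent centred symmetric $n\times n$ matrices with $\|X_e\|\le b$ and $\|\sum_e\mathbb EX_e^2\|\le w$,
$$\mathbb P\Big(\Big\|\sum_eX_e\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2w+2bu/3}\Big).$$
Condition on $(\sigma,A_0)$ and take $X_{ij}=(A_1-\mathbb EA_1)_{ij}(\pi_i\pi_j^\top+\pi_j\pi_i^\top)$. We may take $b=2(\log n)^{-2}$. Moreover,
$$\sum_{i<j}\mathbb EX_{ij}^2\preceq\frac Cn\sum_{i,j}\|\pi_j\|^2\pi_i\pi_i^\top\preceq C(\log n)^{-2}\,\Pi .$$
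The sum therefore has norm $o(1)$ w.h.p. By (4.3),
$$\|\Pi(A_1-\eta W)\Pi-\eta\lambda\,\Pi SWS\Pi\|=o_{\mathbb P}(1).$$
With (4.5), this shows that w.h.p. $v$ lies in the range of $\Pi$ and $|v^\top SWSv|\ge c$. In particular $\|WSv\|\ge c$.

**Rounding.** We have $\|C_1t-\sqrt n\,v\|_1\le n/C_1$. For $C_1$ large, this gives $\|WSt\|\ge c'\sqrt n$. The coordinates of $WSt$ are bounded by $D$, so at least $c''n$ of them have modulus at least $c''$.

Now $\langle\hat\sigma,\sigma\rangle/n=(WSt)_J/D+o_{\mathbb P}(1)$, which proves the first assertion. In the model of Definition 1.1, all coordinates of $WSt$ agree up to $O(1/n)$, so every choice of $J$ succeeds. ∎

### 4.2. Unknown parameters

*Proof of Theorem 1.2, part 1.* By compactness and (2.1), there are $\varepsilon$ and $\ell$ such that (4.1) holds on a neighbourhood of $\Theta$ for large $n$. Using one colouring, run Definition 4.1 at every point of a grid of mesh $1/n$ in this neighbourhood. This produces a list of $O(n^2)$ sign vectors.

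The laws of $(\sigma,Y)$ at the true parameter and at the nearest grid point have Kullback–Leibler divergence $O(1/n)$. So w.h.p. the list contains a vector of overlap at least $\delta$.

**Selecting a vector.** Write $\bar g$ for the average of the coordinates of $g$. Lemma 2.1 gives $\bar\sigma\to0$ in probability. Hence $\tilde D=\frac2n\sum_{i<j}Y_{ij}$ tends to $D$ in probability. By (4.3), Bernstein's inequality and a union bound,
$$n^{-1}g^\top A_2g-\eta\tilde D\bar g^2=\eta D\lambda\operatorname{ov}(g)^2+o_{\mathbb P}(1)$$
uniformly over $g$ in the list. Let $\hat\sigma$ maximize the modulus of the left side. Its overlap is at least $\delta/2$ w.h.p.

**Estimating the parameters.** Define
$$U=n^{-1/2}[\mathbf 1,\hat\sigma],\qquad V=n^{-1/2}[\mathbf 1,\sigma],\qquad\Omega=\operatorname{diag}(\eta D,\eta D\lambda),\qquad Q=V^\top U.$$
For $q=3,4$, let $f,g$ be vectors determined by $\sigma$, $\hat\sigma$ and the earlier colours. Conditioning on $\tilde D$ would interfere with (4.3), so in the selection step we compute $\tilde D$ from colour $0$ alone, as $\mathbf 1^\top A_0\mathbf 1/((1-4\eta)n)$, which has the same limit. Then (4.3) and Chebyshev's inequality give
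$$f^\top A_qg=f^\top V\Omega V^\top g+O_{\mathbb P}(n^{-1/2}\|f\|\|g\|).$$
Since $\|A_3U\|_F=O_{\mathbb P}(1)$, it follows that
$$G_1:=U^\top A_3U=Q^\top\Omega Q+O_{\mathbb P}(n^{-1/2}),$$
$$G_2:=U^\top A_3A_4U=Q^\top\Omega V^\top V\Omega Q+O_{\mathbb P}(n^{-1/2}).$$
Here $|\det Q|=\operatorname{ov}(\hat\sigma)+o_{\mathbb P}(1)$ is bounded below. So $H=G_1^{-1}G_2$ is within $O_{\mathbb P}(n^{-1/2})$ of $Q^{-1}V^\top V\Omega Q$. To the same accuracy,
$$\operatorname{tr}H=\eta D(1+\lambda),\qquad\det H=(\eta D)^2\lambda(1-\bar\sigma^2),\qquad(G_1)_{11}=\eta D(1+\lambda\bar\sigma^2).$$
Since $\lambda\ne0$, the estimators
$$\hat D=\frac{\det H}{\eta\,(\operatorname{tr}H-(G_1)_{11})},\qquad\hat\lambda=\frac{\operatorname{tr}H}{\eta\hat D}-1$$
have error $O_{\mathbb P}(n^{-1/2})$. ∎

## 5. Exploration of a finite network without replacement

### 5.1. The recovery criterion

We now work with Definition 1.4. Using a contact for a referral changes the law of the remaining contacts. To restore independence we introduce marks, which play the role of the waiting times in Crawford's model [6].

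At turn $i$, give every non-participant an independent uniform mark in $[0,1]$, and let $i$ recruit its contacts in increasing order of their marks. Let $u_i$ be the $m$th smallest mark among these contacts if $K_i\ge m$. Put $u_i=1$ if $K_i<m$, and $u_i=0$ if $i$ has no turn.

The number $K_i$ is determined by the data. Given the network and the survey, the $u_i$ with $K_i\ge m$ are independent with laws $\mathrm{Beta}(m,K_i-m+1)$. The statistician can therefore simulate them, and we treat them as observed.

For $i<j$, define a symmetric matrix with zero diagonal by
$$W_{ij}=\frac dN\times\begin{cases}1&\text{if $j$ joined at a turn $t<i$,}\\0&\text{if $j$ was recruited by $i$,}\\1-u_i&\text{if $j$ joined at a turn $t>i$.}\end{cases}$$
With the referral forest, this defines random spectral radii $\rho_\ell$ as in Section 2.1. We may take $D=d$ and $\Delta=m+1$ there.

**Theorem 5.1.** *Consider the survey of Definition 1.4, with $d,\lambda,N$ known.*

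1. *For every $\varepsilon>0$ and $\ell<\infty$, there are $\delta>0$ and a polynomial-time estimator with*
$$\mathbb P(\operatorname{ov}(\hat\sigma)\ge\delta)\ge\delta\,\mathbb P(\rho_\ell\ge1+\varepsilon)-o(1).$$
2. *For every $\delta>0$, there are $\varepsilon>0$ and $\ell<\infty$ such that every estimator satisfies*
$$\mathbb P(\operatorname{ov}(\hat\sigma)\ge\delta,\ \rho_\ell\le1+\varepsilon)\to0 .$$

### 5.2. Comparison with a Poisson survey

We define a reference law $\tilde{\mathbb P}$ for the forest, the $u_i$, the participants' types, their ties, and their numbers of contacts outside the sample.

- A newly drawn root has a uniform type.
- If there are $j$ participants when $t$ starts recruiting, its numbers of available contacts of types $\pm1$ are independent Poisson variables with means $\frac d2(1-j/N)(1\pm\lambda\sigma_t)$. Marks and recruitment are as above.
- At the end, ties are drawn independently with probabilities $W_{ij}(1+\lambda\sigma_i\sigma_j)$. Participant $i$ receives an independent Poisson number of outside contacts, with mean $d(1-n/N)(1-u_i)$.

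Under $\tilde{\mathbb P}$ and given $(T,u)$, the pair $(\sigma,Y)$ has law $\mathbb P_{T,W,\lambda}$ and is independent of the numbers of outside contacts.

**Lemma 5.2.** *There is $c>0$ such that $\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le N^{1-c}$ for large $N$.*

*Proof.* Let $\Sigma^*$ be the sum of all $N$ types, and let $\Sigma_j=\sigma_1+\dots+\sigma_j$. When there are $j$ participants, the types of the others sum to $I_j=\Sigma^*-\Sigma_j$. By convexity, we may condition on $\Sigma^*$ under $\mathbb P$.

**Step 1: the chain rule.** If $X$ is a sum of independent Bernoulli variables with means $p_y$, then
$$\mathrm{KL}(X\,\|\,\mathrm{Poi}(\alpha))\le\sum_yp_y^2+(\mathbb EX-\alpha)^2/\alpha.\tag{5.1}$$
To see this, split the divergence at $\mathrm{Poi}(\mathbb EX)$, and use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Poi}(p))\le p^2$ with data processing.

At each turn, the pairs between the recruiter and the non-participants have not yet been examined. By (5.1), a turn that starts with $j$ participants contributes $O(1/N+I_j^2/N^2)$ to the divergence. This includes the possible draw of a root.

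Next condition on all types and on the recruitment history, including $u$. Every pair has been examined at most once. For a pair examined at turn $i$ that is not a referral, we have learned only that it is not a contact with a mark below $u_i$. The pairs that are not referrals thus remain independent. An examined pair with prior probability $p$ has conditional probability $p(1-u_i)/(1-pu_i)$.

Each tie probability is therefore within a factor $1+O(1/N)$ of its reference value, and the ties contribute $O(1/N)$ in total. By (5.1), each number of outside contacts contributes $O(1/N+I_n^2/N^2)$. Altogether,
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le C+\frac CN\,\mathbb E\max_{j\le n}I_j^2.\tag{5.2}$$

**Step 2: the sample stays balanced.** Let $n_t\ge t$ be the number of participants after turn $t$. Let $c_t\in[0,m]$ be the mean number of recruits at turn $t$ under the Poisson rule. The sequence $(c_t)$ is nonincreasing, and under that rule the recruits' types have mean sum $\lambda c_t\sigma_t$.

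By Step 1 and Pinsker's inequality, the true conditional means differ from these by $O(N^{-1/2}+|I_{n_{t-1}}|/N)$. The same bound holds for the mean type of a new root. Azuma's inequality now shows that, with probability $1-O(1/N)$, we have $|\Sigma^*|\le\sqrt N\log N$ and, for all turns $t$,
$$\Big|\Sigma_{n_t}-\lambda\sum_{i\le t}c_i\sigma_i\Big|\le R_t,\qquad\sum_{i\le t}c_i\le n_t+R_t,$$
where
$$R_t=C\sqrt t\log N+\frac CN\sum_{i\le t}|\Sigma_{n_{i-1}}|.$$

Choose $\beta\in[1/2,1)$ with $|\lambda|m^{1-\beta}<1$. Then choose $\kappa>0$ with $q:=|\lambda|m^{1-\beta}(1+\kappa)+\kappa<1$. For a large constant $C_2$, put
$$h_t(j)=(\log N)^2e^{C_2t/N}j^\beta .$$
On the event above, we prove by induction on $t$ that $|\Sigma_j|\le h_t(j)$ for all $j\le n_t$.

Write $h=h_t(n_t)$. If $h\ge n_t$, the claim follows from $|\Sigma_j|\le j$. Suppose that $h<n_t$. The induction hypothesis gives
$$R_t\le(C/\log N+C/C_2)\,h\le\kappa h,$$
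and so $\sum_{i\le t}c_i\le(1+\kappa)n_t$. Since $(c_i)$ is nonincreasing, summation by parts gives
$$\Big|\sum_{i<t}c_i\sigma_i\Big|\le\sum_{i<t}c_i\big(h_t(i)-h_t(i-1)\big)\le m\,h_t\Big(\frac1m\sum_{i<t}c_i\Big)\le m^{1-\beta}(1+\kappa)h.$$
The middle inequality uses $c_i\le m$ and the concavity of $h_t$.

Hence $|\Sigma_j|\le qh+2m+1$ for $n_{t-1}<j\le n_t$. Since $n_t>h\ge(\log N)^2$, this is at most $h_t(j)$ for large $N$. The induction is complete.

It follows that $\mathbb E\max_jI_j^2\le CN^{2\beta}(\log N)^4$. Inserting this in (5.2) proves the lemma. ∎

*Proof of Theorem 5.1.* For any event $E$, data processing gives
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(E))}.$$
By Lemma 5.2, therefore,
$$\tilde{\mathbb P}(E)\le\exp(-N^{1-o(1)})\quad\Longrightarrow\quad\mathbb P(E)\to0.\tag{5.3}$$

For part 2, apply Proposition 3.2 under $\tilde{\mathbb P}$, conditionally on $(T,u)$. The outside contacts act only as randomization. Then use (5.3).

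For part 1, decrease $\varepsilon$ if necessary so that $|\lambda|\le1-\varepsilon$, and use the estimator of Definition 4.1. By Proposition 4.2 and (5.3), the event $\{\rho_\ell\ge1+\varepsilon,\ \sigma\notin\mathcal G\}$ has $\mathbb P$-probability $o(1)$. Given $(T,u,\sigma)$, the two laws of $Y$ have divergence $O(1/N)$ by Step 1 above. So the conditional bound of Proposition 4.2 holds under $\mathbb P$ up to $o(1)$. ∎

### 5.3. The self-avoiding walk

*Proof of Theorem 1.5.* While $0\le z\le1/d<\theta$, the fraction in (1.1) exceeds $1$. So $z$ decreases and $(1-x)(\theta-z)$ strictly increases. This forces a zero $s^*$ with $(1-s^*)\theta>\theta-1/d$, that is, $s^*<1/(d\theta)$. As $d\to\infty$, we have $z'\to-\theta(1+\theta)/(1-\theta)$ uniformly on $[0,s^*]$, which gives the stated limit.

By Theorem 5.1, it remains to compare $\rho_\ell$ with $1$.

**Local averages.** Put $e_i=1-u_i$. Then $W_{ij}=de_i/N$ for $j\ge i+2$, and $i$ recruits $i+1$ exactly when $e_i>0$. Under $\tilde{\mathbb P}$, apart from the last two indices, the $e_i$ are independent. Each is distributed as $(1-\xi/a)_+$, where $\xi$ is standard exponential and $a=d(1-i/N)$. Thus
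$$\tilde{\mathbb P}(e_i>0)=b_1,\qquad\alpha_1:=\tilde{\mathbb E}e_i=1-\frac{b_1}a,\qquad\alpha_2:=\tilde{\mathbb E}e_i^2=1-\frac{2\alpha_1}a .$$
Let $\gamma=\theta/(1-\theta b_1)$. Summing geometric series along the walk shows that, away from its ends:

- $\sum_jZ_{ij}$ has limiting mean $p_0=1+2\gamma b_1$;
- $\sum_jZ_{ij}e_j$ and $e_i\sum_jZ_{ij}$ have limiting mean $p_1=\alpha_1(1+\gamma+\gamma b_1)$;
- $e_i\sum_jZ_{ij}e_j$ has limiting mean $p_2=\alpha_2+2\gamma\alpha_1^2$.

These are smooth positive functions of $x=i/N\in[0,1)$.

**A Riccati equation.** For $r>0$, consider the system
$$rF'=-d\theta(p_1F+p_0B),\qquad rB'=d\theta(p_2F+p_1B),\qquad F(0)=1,\quad B(0)\ge0 .$$
Until the first zero of $F$, the ratio $R=B/F$ satisfies
$$rR'=d\theta(p_2+2p_1R+p_0R^2).$$
With $z=1/(a(1+R))$, substitution of the $p_i$ gives
$$\frac{p_2+2p_1R+p_0R^2}{(1+R)^2}=1+\frac{2(\theta-z)(b_1-b_2z)}{1-\theta b_1}.$$
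For $r=1$ and $B(0)=0$, the Riccati equation therefore becomes (1.1), and $F$ first vanishes at $s^*$.

The function $\arctan R$ solves a smooth differential equation whose right side is positive on $[0,\pi/2]$. So the first zero of $F$ depends continuously on $(r,B(0))$ near $(1,0)$, and it is strictly increasing in $r$.

**Test vectors.** For $s'\le n/N$, put $g_i=e_iF(i/N)+B(i/N)$ if $i\le s'N$, and $g_i=0$ otherwise. We have
$$(\theta WZg)_i=\frac{d\theta}N\Big(e_i\sum_{j>i}(Zg)_j+\sum_{j<i}e_j(Zg)_j\Big)+O(1/N).$$
Changing one $e_j$ changes each of the two sums by $O(1)$. By McDiarmid's inequality, they are concentrated around their means with exponentially small probability of a linear deviation under $\tilde{\mathbb P}$. By (5.3), the local averages above and the differential system,
$$(\theta WZg)_i=r\big(g_i-e_iF(s')-B(0)\big)+o_{\mathbb P}(1),\tag{5.4}$$
uniformly in $i\le s'N$.

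**The case $s\le s^*$.** Take any $r>1$. For a small enough $B(0)>0$, both $F$ and $B$ are positive on a neighbourhood of $[0,s]$. With $s'=n/N$, equation (5.4) gives $\theta WZg\le rg$ w.h.p., and $g>0$. Hence $\rho_\ell\le\rho_\infty\le r$ w.h.p. By part 2 of Theorem 5.1, every overlap tends to $0$.

**The case $s>s^*$.** Take $B(0)=0$ and $r>1$ so close to $1$ that $F$ first vanishes at some $s'<s$. Fix $\kappa>0$. The row sums of $Z-Z_\ell$ are $O(\theta^\ell)$, so for large $\ell$, equation (5.4) gives $\theta WZ_\ell g\ge rg-\kappa^2$ entrywise w.h.p.

Since $B(x)\ge cx$ on $[0,s']$, only $O(\kappa N)$ coordinates of $g$ lie in $(0,\kappa)$. Setting them to zero gives a nonzero vector $\tilde g\ge0$ with
$$\theta WZ_\ell\tilde g\ge(r-C\kappa)\tilde g .$$
For small $\kappa$, this shows that $\rho_\ell\ge(1+r)/2$ w.h.p. Part 1 of Theorem 5.1 applies. ∎

## 6. Conclusion

For two symmetric classes, referrals multiply the usual signal-to-noise ratio $D\lambda^2$ by the design effect $\chi$ of the forest at $\lambda^2$. The dependence between recruiter and recruit, which inflates the variance of sample means in assortative networks, therefore makes communities easier to find. The gain persists for a self-avoiding walk on a finite network, where the walk gets stuck and depletes the population.

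Several questions are not settled here. We have not treated more than two classes, unequal classes, or designs that use the observed ties to direct recruitment. For the finite network, our results concern recovery with known parameters. We have proved neither contiguity nor parameter estimation in that setting, and we have evaluated its spectral criterion only for one coupon.
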